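# PERIODIC POINTS AND FIXED POINTS ON NONCONVEX WEAKLY COMPACT SETS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study Smarzewski's theorem (1991) on arbitrary weakly compact sets. A Banach space has the generalized Gossez–Lami Dozo property if and only if every continuous self-mapping of asymptotically nonexpansive type of a nonempty weakly compact set has a nonempty norm compact invariant set. In such spaces these mappings have periodic points on weakly compact countable unions of convex sets, and fixed points on weakly compact convex sets. Countable left amenable semigroups of nonexpansive mappings characterize Tingley's weak Opial condition in the same way. Finally, all $\lambda$-firmly nonexpansive self-mappings of weakly compact sets have fixed points under every equivalent norm if and only if the space has the Schur property.

Keywords and phrases. $\lambda$-firmly nonexpansive mapping, asymptotically nonexpansive type, periodic point, invariant measure, Opial's condition.

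2020 Mathematics Subject Classification. Primary 47H10; Secondary 46B20, 47H09, 47H20.

**1. Introduction.** Let $C$ be a nonempty subset of a real Banach space $E$. Given $\lambda\in(0,1)$, a mapping $T:C\to C$ is *$\lambda$-firmly nonexpansive* if
$$\|Tx-Ty\|\le\|(1-\lambda)(x-y)+\lambda(Tx-Ty)\|\quad\forall x,y\in C.\tag{1.1}$$
This implies that $T$ is nonexpansive. A mapping is *asymptotically nonexpansive* if its iterates are Lipschitzian with constants $k_j\to1$. It is *of asymptotically nonexpansive type* [15] if
$$\lim_{j\to\infty}\ \sup_{x\in C}\big(\|T^jx-T^jy\|-\|x-y\|\big)=0\quad\forall y\in C.\tag{1.2}$$
On bounded sets, each of these classes is contained in the next.

Smarzewski [21] proved that a $\lambda$-firmly nonexpansive mapping has a fixed point when $E$ is uniformly convex and $C$ is a finite union of bounded closed convex sets. The underlying reason is that every nonexpansive self-mapping of such a union has a periodic point; see [1]. Kim [14] studied Ishikawa iterates on these unions. Du, Huang and Yen [6] and Kaczor [10] extended the existence theorem to further spaces and sets by means of asymptotic regularity.

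For convex sets, normal structure is not necessary for the existence of fixed points of nonexpansive mappings. A recent preprint [18] shows that reflexivity alone suffices. For continuous mappings satisfying (1.2) on bounded closed convex sets, fixed points were obtained by Kirk [15] when the characteristic of convexity is less than one, by Xu [23] in nearly uniformly convex spaces, and by Li and Sims [16] under uniform normal structure. Lim and Xu [17] treated asymptotically nonexpansive mappings in reflexive spaces with weak uniform normal structure, but assumed weak asymptotic regularity.

In this paper we assume neither convexity nor asymptotic regularity, and we obtain conditions on $E$ that are both necessary and sufficient. We first show that $E$ has the generalized Gossez–Lami Dozo property exactly when every continuous self-mapping of a weakly compact set satisfying (1.2) has a nonempty compact invariant set (Theorem 3.6). If the domain is also a countable union of convex sets, the invariant set can be chosen finite. If the domain is convex, it can be chosen to be a point. The convex case contains the results just quoted from [15, 16, 17, 23], and appears to be new.

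Next, we characterize the weak Opial condition by the existence of stationary measures for countable families of nonexpansive self-mappings of weakly compact sets, and by the existence of compact invariant sets for countable left amenable semigroups of such mappings (Theorem 3.7). Finally, we show that every space without the Schur property has an equivalent norm for which Smarzewski's theorem fails on a countable weakly compact set (Theorem 3.8).

The main step is a random form of the Goebel–Karlovitz lemma (see [8]). Invariant measures on spaces of distance functions were used by Karlsson and Ledrappier [12], and our maximality argument is modeled on Austin's sated extensions [2].

**2. Preliminaries.** All spaces are real, and domains and invariant sets are nonempty. The words compact, continuous and Borel refer to the norm unless we say otherwise. We write $F(T)$ for the fixed point set of $T$, and $T\nu$ for the image of a measure $\nu$. A point $x$ is *recurrent* if $\liminf_j\|T^jx-x\|=0$.

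The space $E$ satisfies the *weak Opial condition* (WO) of Tingley [22] if every weakly null sequence with $\|x_n\|\to1$ satisfies
$$\sup_m\ \limsup_{n\to\infty}\|x_n-x_m\|>1.\tag{2.1}$$
It has the *generalized Gossez–Lami Dozo property* (GGLD) of Jiménez-Melado [9] if every such sequence satisfies
$$\limsup_{m\to\infty}\ \limsup_{n\to\infty}\|x_n-x_m\|>1.\tag{2.2}$$
Opial's condition and GGLD each imply WO, which implies weak normal structure; see [20]. Weak uniform normal structure means that the left side of (2.2) is bounded away from $1$. It holds in spaces with uniform normal structure and in nearly uniformly convex spaces; see [3]. The space has the *Schur property* if its weakly null sequences are norm null.

By Day's theorem [5], a semigroup $S$ is left amenable if and only if, for every finite $A\subset S$ and $\eta>0$, some finitely supported probability $\alpha$ on $S$ satisfies $\|\delta_s*\alpha-\alpha\|_1<\eta$ for all $s\in A$. Commutative semigroups are left amenable.

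A random sequence is *stationary* if its law is shift invariant. We use three standard facts.

(A) If $\{c_n\}$ is a stationary real sequence and $\limsup_{n\to\infty}c_n\le c_m$ almost surely for every $m$, then almost surely $c_n$ does not depend on $n$. Indeed, Poincaré recurrence gives the opposite inequality.

(B) Let $X^1,X^2,\dots$ be two-sided stationary sequences with values in Polish spaces. Given a stationary coupling of each pair $X^k,X^{k+1}$, there is a stationary coupling of all the $X^k$ inducing the given ones. It is obtained from relatively independent joinings [7, Chapter 6] and Kolmogorov's extension theorem.

(C) Let $R$ be a closed subset of a product $X\times Y$ of Polish spaces, and let $\mu$ be a Borel probability carried by its projection on $X$. Then some Borel map $\tau:X\to Y$ satisfies $(x,\tau(x))\in R$ for $\mu$-almost every $x$ [13, Theorem 18.1].

Now let $C$ be weakly compact, with diameter $\Delta$ and closed convex hull $D$. Let $\{T_i\}_{i\in I}$ be a finite or countable family of continuous self-mappings of $C$. Put
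$$\varepsilon_j(y)=\sup\big(\|Ux-Uy\|-\|x-y\|\big),\tag{2.3}$$
where $x$ ranges over $C$ and $U$ over all compositions of $j$ members of the family. The functions $\varepsilon_j:C\to[0,\Delta]$ are lower semicontinuous, hence Borel. They vanish if every $T_i$ is nonexpansive.

Let $\mathcal H$ be the set of convex $1$-Lipschitz functions $D\to[0,\Delta]$, with the topology of pointwise convergence. It is compact, and it is metrizable when $C$ is separable. Its members are weakly lower semicontinuous, so
$$Z(f)=\{y\in C:f(y)=0\}$$
is weakly closed for each $f\in\mathcal H$. We call $q\in\mathcal H$ *admissible* if $Z(q)\neq\emptyset$ and $q(Uy)\le q(y)+\varepsilon_j(y)$ for all $j,U,y$ as in (2.3). The zero function is admissible.

**3. Existence theorems.** Our existence results all rest on the following lemma. The usual Krylov–Bogolyubov argument does not give it, because the mappings need not be weakly continuous.

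**Lemma 3.1.** *With the notation above, suppose that either*

(a) *$E$ has GGLD and $\varepsilon_j(y)\to0$ for every $y\in C$, or*

(b) *$E$ satisfies WO and every $T_i$ is nonexpansive.*

*Let $q$ be admissible and let $p$ be a probability on $I$. Then there is a Borel probability $\nu$, carried by a closed separable subset of $Z(q)$, such that $\nu=\sum_i p_i\,T_i\nu$.*

**Proof.** We first reduce to separable $C$. By weak compactness, every point of $E$ has a nearest point in $C$. Choose a countable set $C_0\subset C$ which meets $Z(q)$, is invariant under every $T_i$, and contains a nearest point of $C$ to each rational linear combination of its elements. Then $\overline{C_0}=C\cap\overline{\operatorname{span}}\,C_0$. This set is separable, weakly compact and invariant. We replace $C$ by it, and $D$ by its closed convex hull, keeping $\Delta$ and the functions $\varepsilon_j$.

*Step 1. A maximal system.* For $\mathbf i=(i_n)\in I^{\mathbb Z}$ and $m<n$, write $T_{m,n}=T_{i_{n-1}}\cdots T_{i_m}$. Call $f=(f_n)\in\mathcal H^{\mathbb Z}$ *compatible* with $\mathbf i$ if
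$$f_n(T_{m,n}y)\le f_m(y)+\varepsilon_{n-m}(y)\quad\forall m<n,\ y\in C.\tag{3.1}$$
Compatible pairs form a closed subset of the Polish space $\Omega=I^{\mathbb Z}\times\mathcal H^{\mathbb Z}$.

A *system* is the law of a stationary pair $(\mathbf i,f)$ such that the $i_n$ are independent with law $p$ and, almost surely, $f$ is compatible with $\mathbf i$ and $Z(f_0)\ne\emptyset$. Write $P\le P'$ if there is a stationary triple $(\mathbf i,f,f')$ with $f\le f'$ in which $(\mathbf i,f)$ has law $P$ and $(\mathbf i,f')$ has law $P'$. This relation is transitive by (B). Fix a dense sequence $\{z_l\}$ in $D$ and put
$$s(P)=\int\sum_{l\ge1}2^{-l}f_0(z_l)\,dP.$$

Let $P_1$ be the system with $f_n=q$ for all $n$. Choose successively $P_{k+1}\ge P_k$ such that
$$s(P_{k+1})\ge\sup\{s(P'):P'\ge P_k\}-1/k.$$
By (B), these systems are realized by a stationary family $(\mathbf i,f^1,f^2,\dots)$ with $f^1\le f^2\le\cdots$. Put $f=\sup_kf^k$. Then $f$ is compatible, and $Z(f_0)=\bigcap_kZ(f^k_0)$ is nonempty by weak compactness. Hence the law $P$ of $(\mathbf i,f)$ is a system.

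If $P'\ge P$, then $s(P')\le s(P_{k+1})+1/k\le s(P)+1/k$ for every $k$. Therefore
$$f'=f\ \text{ almost surely, in every triple witnessing }P\le P'.\tag{3.2}$$

*Step 2. Constancy on zero sets.* Let $(\mathbf i,f,h)$ be any stationary triple in which $(\mathbf i,f)$ has law $P$ and $h\in\mathcal H^{\mathbb Z}$ is compatible with $\mathbf i$. We claim that there is a random number $c\geq0$ such that, almost surely,
$$h_n(y)=c\quad\forall n\in\mathbb Z,\ y\in Z(f_n).\tag{3.3}$$

For $N\in\mathbb N$, put $c^N_n=\min_C(h_n+Nf_n)\in[0,\Delta]$. This is measurable, being also the infimum over a countable dense set. If the minimum $c^N_m$ is attained at $y$, then (3.1) gives
$$c^N_n\le c^N_m+(N+1)\varepsilon_{n-m}(y)\quad\forall n>m.$$
By (A), $c^N_n$ almost surely does not depend on $n$.

For fixed $n$, we have $c^N_n\le\min_{Z(f_n)}h_n$. Minimizers $y_N$ of $h_n+Nf_n$ satisfy $f_n(y_N)\le\Delta/N$ and $h_n(y_N)\le c_n^N$. Taking a weak cluster point of $\{y_N\}$, we see that $c^N_n$ increases to $\min_{Z(f_n)}h_n$. So this minimum is a number $c$ independent of $n$.

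Now $f'_n=\max(f_n,h_n-c)$ defines a compatible sequence in $\mathcal H$ with $Z(f'_n)\neq\emptyset$, and $(\mathbf i,f,f')$ is stationary. By (3.2), $h_n-c\le f_n$. This proves (3.3).

*Step 3. Choice of $h$.* By (C), there is a Borel map $\tau:\mathcal H\to C$ such that $w_n=\tau(f_n)\in Z(f_n)$ almost surely. For $\omega=(\mathbf i,f)$ and $k\ge1$, put
$$u_k=T_{-k,0}w_{-k},\qquad e_k=\varepsilon_k(w_{-k}),$$
and define $h^k(\omega)\in\mathcal H^{\mathbb Z}$ by
$$h^k_n(y)=\|T_{-k,n}w_{-k}-y\|\quad(n>-k),\qquad h^k_n\equiv\Delta\quad(n\le-k).$$
By (2.3), $h^k$ is compatible with $\mathbf i$. By stationarity and dominated convergence, $\mathbb E\,e_k=\mathbb E\,\varepsilon_k(w_0)\to0$.

Let $Q_k$ be the law of $(\omega,h^k(\omega))$, and let $\sigma$ be the left shift. Since $\sigma h^k(\omega)=h^{k+1}(\sigma\omega)$, we have $\sigma Q_k=Q_{k+1}$. The $Q_k$ are uniformly tight, because their first marginal is $P$ and $\mathcal H^{\mathbb Z}$ is compact. So a subsequence of the averages $N^{-1}\sum_{k=1}^NQ_k$ converges weakly to a probability $Q$. It is the law of a stationary triple $(\mathbf i,f,h)$ to which Step 2 applies.

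Let $d$ be a metric for $\mathcal H$, and put
$$G(\omega,g)=\inf_{k\ge1}\big[d(g,h^k_0(\omega))+e_k(\omega)\big].$$
Then $\int G(\omega,h_0)\,dQ_k\le\mathbb E\,e_k\to0$. The map $\omega\mapsto G(\omega,\cdot)$ is a bounded Borel map into the separable Banach space of continuous functions on $\mathcal H$. It can therefore be approximated in $L^1(P)$ by bounded continuous maps. Since all our measures have first marginal $P$, we may pass to the limit and obtain $\int G(\omega,h_0)\,dQ=0$.

Thus, for $Q$-almost every $(\omega,h)$, there are indices $k_j$, not necessarily distinct, such that
$$e_{k_j}\to0,\qquad\|u_{k_j}-y\|\to h_0(y)\quad\forall y\in D.\tag{3.4}$$

*Step 4. Use of the geometry.* Fix a typical $(\omega,h)$. Passing to a subsequence, assume that $u_{k_j}$ converges weakly to $u\in C$. By (3.1) and (3.3),
$$f_0(u_k)\le e_k,\qquad h_0(u_k)\le h_{-k}(w_{-k})+e_k=c+e_k.$$
The first inequality gives $u\in Z(f_0)$, so $h_0(u)=c$. By (3.4),
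$$\lim_j\|u_{k_j}-u\|=c,\qquad\lim_j\|u_{k_j}-u_{k_l}\|\le c+e_{k_l}\quad\forall l.$$
If $c>0$, the sequence $(u_{k_j}-u)/c$ violates (2.2) in case (a). It violates (2.1) in case (b), where all $e_k$ vanish. Hence $c=0$, the convergence is strong, and $h_0=\|u-\cdot\|$. Also $u\in Z(q)$, since $f_0\ge q$.

The map $u\mapsto\|u-\cdot\|$ is a continuous injection of $C$ into $\mathcal H$, so its range and inverse are Borel. By stationarity, $h_n=\|\xi_n-\cdot\|$ almost surely, where $\xi_n\in Z(q)$ and $(i_n,\xi_n)$ is a stationary sequence. By (3.1), for $n=0,1$,
$$\mathbb E\|\xi_n-T_{-k,n}\xi_{-k}\|\le\mathbb E\,\varepsilon_{k+n}(\xi_0)\to0.$$
Taking an almost surely convergent subsequence and using the continuity of the $T_i$, we obtain
$$\xi_1=T_{i_0}\xi_0\quad\text{almost surely.}\tag{3.5}$$

*Step 5. Independence.* By (3.5), the law $\nu$ of $\xi_0$ has the required property once we show that $\xi_0$ and $i_0$ are independent.

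Fix $b\in I$ and a $1$-Lipschitz function $\phi$ on $C$. Put $\eta_k=\mathbf 1_{\{i_k=b\}}-p_b$. The number $\beta=\mathbb E[\phi(\xi_k)\eta_k]$ does not depend on $k$. Given $\delta>0$, choose a finitely valued random point $\zeta\in C$ with $\mathbb E\|\xi_0-\zeta\|<\delta$. Since $\xi_k=T_{0,k}\xi_0$,
$$\big|\beta-\mathbb E[\phi(T_{0,k}\zeta)\eta_k]\big|\le\delta+\mathbb E\,\varepsilon_k(\zeta).$$
For each value $a$ of $\zeta$, let $M^a_k$ be the conditional probability of $\{\zeta=a\}$ given $i_0,\dots,i_{k-1}$. The variable $\eta_k$ has mean zero and is independent of $i_0,\dots,i_{k-1}$. Therefore
$$\mathbb E[\phi(T_{0,k}\zeta)\eta_k]=\sum_a\mathbb E\big[\phi(T_{0,k}a)\,\eta_k\,(M^a_{k+1}-M^a_k)\big].$$
This tends to zero by martingale convergence. Hence $|\beta|\le\delta$, and so $\beta=0$. As $b$ and $\phi$ were arbitrary, $\xi_0$ and $i_0$ are independent. $\square$

To pass from stationary to invariant measures, we use the construction given for groups by Kaimanovich and Vershik [11].

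**Lemma 3.2.** *A countable left amenable semigroup $S$ carries a probability $p$ such that $\inf_n\|\delta_s*p^{*n}-p^{*n}\|_1=0$ for every $s\in S$.*

**Proof.** Write $S=\{s_1,s_2,\dots\}$, and choose increasing positive integers $n_j$ with $(1-2^{1-j})^{n_j}\le1/j$. Choose finitely supported probabilities $\alpha_j$ successively so that $\|\delta_g*\alpha_j-\alpha_j\|_1\le1/j$ whenever $g$ is a product of at most $n_j$ elements of
$$\{s_1,\dots,s_j\}\cup\bigcup_{l<j}\operatorname{supp}\alpha_l.$$
Put $p=\sum_j2^{-j}\alpha_j$ and expand $p^{*n_j}$. The terms involving only $\alpha_1,\dots,\alpha_{j-1}$ have total weight at most $1/j$. Every other term has the form $\beta*\alpha_k*\beta'$, where $\alpha_k$ is the first factor with $k\ge j$, and $\beta$ or $\beta'$ may be absent. For $s\in\{s_1,\dots,s_j\}$, both $\beta*\alpha_k$ and $\delta_s*\beta*\alpha_k$ are within $1/k$ of $\alpha_k$. Hence $\|\delta_s*p^{*n_j}-p^{*n_j}\|_1\le4/j$. $\square$

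We can now prove the main existence theorem.

**Theorem 3.3.** *Let $C$ be a weakly compact subset of a Banach space $E$. Suppose that either*

(a) *$E$ has GGLD and $S=\{T,T^2,\dots\}$, where $T:C\to C$ is continuous and of asymptotically nonexpansive type, or*

(b) *$E$ satisfies WO and $S$ is a countable left amenable semigroup of nonexpansive self-mappings of $C$.*

*Then there is a nonempty compact set $K\subset C$ such that*

(i) *every member of $S$ maps $K$ isometrically onto $K$;*

(ii) *the open segment joining any two distinct points of $K$ is disjoint from $C$;*

(iii) *$K$ is finite or uncountable.*

**Proof.** Use the family $\{T\}$ in case (a), and the family $S$ in case (b). By weak compactness, the supremum of a chain of admissible functions is admissible. By Zorn's lemma there is a maximal admissible function $q$. Put $K=Z(q)$.

Apply Lemma 3.1, taking $p$ from Lemma 3.2 in case (b). The resulting measure $\nu$ is $S$-invariant. This is immediate in case (a). In case (b) we have $\nu=\sum_gp^{*n}(g)\,g\nu$, so the total variation of $s\nu-\nu$ is at most $\|\delta_s*p^{*n}-p^{*n}\|_1$ for every $n$.

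For $t\ge0$, define $r_t\in\mathcal H$ by
$$r_t(y)=\int(\|y-z\|-t)^+\,d\nu(z).$$
If $U$ is a composition of $j$ members of the family, invariance gives
$$r_t(Uy)=\int(\|Uy-Uz\|-t)^+\,d\nu(z)\le r_t(y)+\varepsilon_j(y).$$
Hence $\max(q,r_t-\min_Kr_t)$ is admissible, and so equals $q$. Thus every $r_t$ is constant on $K$. It follows that
$$\text{the $\nu$-distribution of }z\mapsto\|y-z\|\text{ is the same for all }y\in K.\tag{3.6}$$

Compare each point of $K$ with a point of $\operatorname{supp}\nu\subset K$. For each $\delta>0$, all balls of radius $\delta$ centered in $K$ then have the same positive measure. Therefore $K=\operatorname{supp}\nu$, and $K$ is totally bounded, hence compact. If $K$ is countable, then $\nu$ has an atom. By (3.6) all points of $K$ then have the same positive mass, which proves (iii).

Let $U\in S$. The closed sets $U(K)$ and $U^{-1}(K)$ have full measure, so both contain $K$. Hence $U(K)=K$. Under $\nu\times\nu$, the sequence $\|U^nx-U^ny\|$ is stationary, and by (1.2) its upper limit is at most each of its terms. By (A), $\|Ux-Uy\|=\|x-y\|$ almost everywhere. Continuity gives (i).

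Finally, let $a,b\in K$ and $0<t<1$, and suppose that $y=(1-t)a+tb\in C$. Since $q$ is convex, $y\in K$. We have
$$\|y-z\|\le(1-t)\|a-z\|+t\|b-z\|,$$
and by (3.6) the three distance functions have the same norm in $L^2(\nu)$. Strict convexity of $L^2(\nu)$ gives $\|a-z\|=\|b-z\|$ almost everywhere, hence for all $z\in K$. Taking $z=a$, we obtain $a=b$. This proves (ii). $\square$

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, the set $K$ has the following properties.*

(i) *If $C$ is a countable union of convex sets, then $K$ is finite. If $C$ is a union of $n$ convex sets, then $K$ has at most $n$ points.*

(ii) *If $U\in S$ and for each $x\in C$ there is $t\in(0,1)$ with $tUx+(1-t)x\in C$, then $K\subset F(U)$.*

(iii) *If $U\in S$ is $\lambda$-firmly nonexpansive for some $\lambda\in(0,1)$, then $K\subset F(U)$.*

*In particular, in a space satisfying WO, countably many commuting $\lambda$-firmly nonexpansive self-mappings of a weakly compact set have a common fixed point.*

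**Proof.** By Theorem 3.3(ii), a convex subset of $C$ contains at most one point of $K$. Together with Theorem 3.3(iii), this gives (i). Applying Theorem 3.3(ii) to $x$ and $Ux$ gives (ii).

For (iii), which is a form of the asymptotic regularity theorem of [19, 1], fix $x\in K$ and put $d_k=\|U^kx-x\|$. For $k\ge1$, the vector $(1-\lambda)(U^kx-x)+\lambda(U^{k+1}x-Ux)$ equals
$$(1-\lambda)^2(U^kx-x)+\lambda^2(U^{k+1}x-Ux)+\lambda(1-\lambda)\big[(U^{k+1}x-x)+(U^kx-Ux)\big].$$
Since $U$ is isometric on $K$, (1.1) yields $2d_k\le d_{k+1}+d_{k-1}$. Thus $d_k\ge kd_1$, and boundedness forces $d_1=0$. $\square$

The hypothesis in (ii) is of the kind imposed in [14] to keep the iterates in $C$. Taking $n=1$ in (i), we obtain the following result for convex sets.

**Corollary 3.5.** *In a Banach space with GGLD, and in particular in a space with weak uniform normal structure, every continuous self-mapping of asymptotically nonexpansive type of a weakly compact convex set has a fixed point.*

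We turn to the necessity of the two geometric conditions.

**Theorem 3.6.** *For a Banach space $E$, the following are equivalent.*

(i) *$E$ has GGLD.*

(ii) *Every continuous self-mapping of asymptotically nonexpansive type of a weakly compact subset of $E$ has a compact invariant set.*

(iii) *Every such mapping has a periodic point, provided that its weakly compact domain is a countable union of convex sets.*

(iv) *Every asymptotically nonexpansive self-mapping of a weakly compact subset of $E$ has a recurrent point.*

**Proof.** Every point is recurrent for an isometry of a compact metric space. So (i) implies the other statements, by Theorem 3.3 and Corollary 3.4.

Suppose that a weakly null sequence with $\|x_n\|\to1$ violates (2.2). Multiplying its terms by scalars tending to $1$, we may assume that $\|x_n\|>1$ for all $n$. Then $\liminf_n\|x_n-x_m\|\ge\|x_m\|>1$ for every $m$. We can therefore choose a subsequence $y_1,y_2,\dots$ such that
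$$1\le\|y_n-y_m\|\le1+1/m\quad(1\le m<n).$$
Put $y_0=0$. The set $C=\{y_n:n\ge0\}$ is weakly compact, and its distinct points are at distance at least $1$. Define $Ty_n=y_{n+1}$. For $m\neq n$ and $j\ge1$,
$$\|T^jy_n-T^jy_m\|\le1+1/j\le(1+1/j)\|y_n-y_m\|.$$
So $T$ is asymptotically nonexpansive. It has no recurrent point and no compact invariant set. Since $C$ is a countable union of points, (ii), (iii) and (iv) all fail. $\square$

**Theorem 3.7.** *For a Banach space $E$, the following are equivalent.*

(i) *$E$ satisfies WO.*

(ii) *For every countable family $\{T_i\}$ of nonexpansive self-mappings of a weakly compact set $C\subset E$, and every probability vector $(p_i)$, some Borel probability $\nu$ on $C$ satisfies $\nu=\sum_ip_i\,T_i\nu$.*

(iii) *Every countable left amenable semigroup of nonexpansive self-mappings of a weakly compact subset of $E$ has a compact invariant set.*

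(iv) *Every such semigroup has a finite invariant set, provided that its weakly compact domain is a countable union of convex sets.*

**Proof.** By Lemma 3.1, Theorem 3.3 and Corollary 3.4, (i) implies the other statements.

Suppose that a weakly null sequence with $\|x_n\|\to1$ violates (2.1). After passing to a subsequence, $r(y)=\lim_n\|x_n-y\|$ exists on its closed linear span $Y$. The function $r$ is convex and continuous, $r(0)=1$, and $r(x_m)\le1$ for all $m$.

Put $y_0=0$. We construct $y_n\in Y$ and increasing indices $N_n$, for $n\ge1$, such that
$$r(y_n)=1,\qquad\|y_n-y_m\|<1\quad(0\le m<n),\qquad\|y_n-x_{N_n}\|\le2/n.\tag{3.7}$$
Suppose that $y_0,\dots,y_{n-1}$ have been chosen. They all have norm less than $1$. Take $t\in(0,1)$ with $(1-t)\sup_N\|x_N\|<1/n$. For $m<n$,
$$\limsup_N\|tx_N-y_m\|\le t+(1-t)\|y_m\|<1.$$
So there is $\delta\in(0,1/n)$ such that, for all large $N$, every point within $\delta$ of $tx_N$ is at distance less than $1$ from $y_0,\dots,y_{n-1}$.

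There is also $v\in Y$ with $\|v\|\le\delta$ and $r(tx_N+v)\ge1$ for all large $N$. If $r\ge1$ on $Y$, take $v=0$. Otherwise choose $z$ with $r(z)<1$ and put $v=-\delta z/\|z\|$. Convexity gives $r(v)>1$, and weak lower semicontinuity gives $\liminf_Nr(tx_N+v)>1$.

On the other hand, $r(tx_N)\le1$ by convexity. Hence, for large $N$, the segment from $tx_N$ to $tx_N+v$ contains a point $y_n$ satisfying (3.7) with $N_n=N$.

By (3.7), $\{y_n\}$ is weakly null, its finite subsets have diameter less than $1$, and $\lim_n\|y_n-y_m\|=1$ for every $m$. Passing to a subsequence that keeps $y_0$, we may assume that $y_1\neq0$ and
$$\|y_n-y_m\|\ge\operatorname{diam}\{y_0,\dots,y_{n-1}\}\quad(m<n).\tag{3.8}$$
The set $C=\{y_n:n\ge0\}$ is weakly compact. Its distinct points are at distance at least $\|y_1\|$, so its compact subsets are finite.

For integers $a\ge1$ and $k\ge0$, define
$$U_{a,k}\,y_n=y_{\max(n-a,\,k)}.$$
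If $m<n$, the images of $y_m$ and $y_n$ either coincide or both have index less than $n$. By (3.8), $U_{a,k}$ is nonexpansive. Since
$$U_{a,k}U_{b,l}=U_{a+b,\ \max(l-a,\,k)},$$
these mappings form a semigroup. For $l\geq a+k$, left multiplication by $U_{a,k}$ translates $(b,l)$ by $(a,-a)$. So the uniform probabilities on $\{U_{b,l}:b,l\le N\}$ are asymptotically left invariant, and the semigroup is left amenable. Every invariant set contains $y_k$ for all large $k$. Hence (iii) and (iv) fail.

Give $U_{1,k}$ the weight $1/((k+1)(k+2))$, for $k\geq 0$. If $\nu$ were as in (ii), the numbers $\nu_j=\nu(\{y_0,\dots,y_j\})$ would satisfy
$$\nu_j=\frac{j+1}{j+2}\,\nu_{j+1}.$$
Then $\nu_j/(j+1)$ would be constant, contrary to $\nu_j\to1$. So (ii) fails. $\square$

Our last theorem shows that a condition on the norm is needed even for a single $\lambda$-firmly nonexpansive mapping, and even in a space isomorphic to $\ell^2$. We sample a curve at logarithmic times, much as Bauschke and Tung [4] do in their Hilbert space example of failure of strong convergence.

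**Theorem 3.8.** *A Banach space $E$ has the Schur property if and only if, for every equivalent norm, every $\lambda$-firmly nonexpansive self-mapping of a weakly compact set has a fixed point.*

*More precisely, if $E$ lacks the Schur property, there are an equivalent norm and a weakly null sequence of distinct points $x_0=0,x_1,x_2,\dots$ such that $Tx_n=x_{n+1}$ satisfies (1.1) for every $\lambda\in(0,1)$.*

**Proof.** A Schur space satisfies WO vacuously under every equivalent norm, so Corollary 3.4 applies. For the converse, we first construct the sequence among the bounded functions on $\mathbb R$.

Let $\phi=\operatorname{sech}$ and $\psi=-\phi'$. The function $\psi$ is odd, and $|\psi'|\le1$. On $(0,\infty)$ it is positive and satisfies $\psi'\ge-\psi$. It increases strictly to the value $1/2$ at a point $y_*$ and then decreases strictly. Put
$$\theta=1/8,\qquad g_0=0,\qquad g_n(r)=\phi(r-\theta\log n)\quad(n\ge1).$$
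We claim that for $0\le m<n$ there is $r\in\mathbb R$ such that
$$\|g_{n+1}-g_{m+1}\|_\infty=(g_{n+1}-g_{m+1})(r)\le(g_n-g_m)(r).\tag{3.9}$$
Set
$$h=\theta\log\frac{n+1}{m+1},\qquad a=\theta\log\frac{m+1}m,\qquad b=\theta\log\frac{n+1}n,$$
with $a=\infty$ when $m=0$. The function $y\mapsto\phi(y)-\phi(y+h)$ is antisymmetric about $-h/2$. Its maximum therefore equals its supremum norm, and is attained at some $y>-h/2$. There $\psi(y)=\psi(y+h)=:\kappa>0$, so $0<y<y_*<y+h$. Consequently
$$\frac12\ge\kappa\ge\frac{e^{-h}}2\ge\frac{m+1}{2(n+1)}.$$
Take $r=y+\theta\log(n+1)$. The equality in (3.9) holds. The right side of (3.9) minus its middle term is
$$\begin{aligned}
\int_0^a\psi(y+h+s)\,ds-\int_0^b\psi(y+s)\,ds
&\ge\kappa(1-e^{-a})-\kappa b-b^2/2\\
&\ge\kappa(e^{-b}-e^{-a})-b^2,
\end{aligned}$$
where we used $b\le1-e^{-b}+b^2/2$. The derivative of $s^\theta$ is at least $\theta$ on $(0,1]$, so
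$$e^{-b}-e^{-a}=\Big(\frac n{n+1}\Big)^\theta-\Big(\frac m{m+1}\Big)^\theta\ge\frac{\theta}{(n+1)(m+1)}.$$
The difference is thus at least $\theta/(2(n+1)^2)-\theta^2/n^2\ge0$. This proves (3.9).

To transfer the example to $E$, we write $\phi(r-t)=\sum_{k\ge1}a_k(t)b_k(r)$ with
$$\sup_t\sum_k\big(|a_k(t)|+|a_k'(t)|\big)<\infty,\qquad\sup_r\sum_k|b_k(r)|<\infty,\qquad\lim_{t\to\infty}a_k(t)=0.\tag{3.10}$$
For this, choose a smooth function $\chi$ with compact support in $(-\pi,\pi)$ and $\sum_{j\in\mathbb Z}\chi(r-j)=1$. Expand $r\mapsto\chi(r-j)\phi(r-t)$ in a real Fourier series on $(j-\pi,j+\pi)$. Each derivative of $\phi(r)$ is $O(e^{-|r|})$. Four integrations by parts show that the coefficients of frequency $l\geq0$, and their $t$-derivatives, are $O(e^{-|t-j|}(1+l)^{-4})$.

Let the $b_k$ enumerate the functions $(1+l)^{-2}\cos lr$ and $(1+l)^{-2}\sin lr$ on these intervals, extended by zero. Let $a_k$ be $(1+l)^2$ times the corresponding coefficient. Then (3.10) holds.

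Since $E$ lacks the Schur property, the Bessaga–Pełczyński selection principle gives a normalized weakly null basic sequence $\{v_k\}$. Extend its coefficient functionals to a bounded sequence $\{v_k^*\}$ in $E^*$. Define
$$\gamma(t)=\sum_ka_k(t)v_k,\qquad Ax=\sum_kv_k^*(x)\,b_k.$$
By (3.10), $A$ is a bounded operator from $E$ into the bounded functions on $\mathbb R$, and $A\gamma(t)=\phi(\cdot-t)$. The curve $\gamma$ is bounded and Lipschitzian, and it tends weakly to zero as $t\to\infty$. Moreover,
$$\|A\gamma(s)-A\gamma(t)\|_\infty\ge\phi(y_*)-\phi(y_*+|s-t|)\ge\tfrac12\big(1-e^{-|s-t|}\big).$$
So, for a sufficiently large constant $M$, the equivalent norm
$$|x|=\max\{\|x\|/M,\ \|Ax\|_\infty\}$$
agrees with $\|Ax\|_\infty$ on all vectors $x=\gamma(s)-\gamma(t)$.

Put $x_0=0$ and $x_n=\gamma(\theta\log n)$ for $n\ge1$. This sequence is weakly null, and its terms are distinct because $Ax_n=g_n$. For $0\le m<n$ and $\lambda\in(0,1)$, with $r$ as in (3.9),
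$$\begin{aligned}
|x_{n+1}-x_{m+1}|
&\le\big[(1-\lambda)(g_n-g_m)+\lambda(g_{n+1}-g_{m+1})\big](r)\\
&\le\big|(1-\lambda)(x_n-x_m)+\lambda(x_{n+1}-x_{m+1})\big|.
\end{aligned}$$
Thus $T$ satisfies (1.1) on the weakly compact set $\{x_n:n\ge0\}$ and has no fixed point. $\square$

**Remark 3.9.** The proof of necessity in Theorem 3.7 uses infinitely many mappings. We do not claim that WO is necessary, for a given norm, when only one nonexpansive or $\lambda$-firmly nonexpansive mapping is considered.
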